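# Nearly Linear Column-and-Row Generation for Benders Subproblems with Substitutable Columns

Claude

*Autonomous unpublished manuscript*

**Abstract:** When Benders decomposition is combined with column generation, each new column may add dimensions to the dual polyhedron of the subproblem. Finite convergence is known in this setting, but the volume arguments that bound the number of generated columns need a dual space of fixed dimension. We show that the growing dimension costs only logarithmic factors if the columns are substitutes and each meets a bounded number of blocks of the subproblem. Suppose that the master problem has $m$ linearly penalized rows, and that the subproblem has rank $r$ and is a sum of polyhedral blocks with free disposal and substitutable columns. Arbitrary polymatroids qualify. If each column meets at most $p$ blocks and the data are bounded by $U$, then $O(p^2(m+r)\log^7(4p(m+r)U/\varepsilon))$ pricing calls give a solution with additive error $\varepsilon$. The bound is independent of the numbers of columns and linking constraints, and the pricing routine may return any violated column. It counts pricing calls and not running time. As consequences, exact matroid intersection with polynomially bounded integer weights needs a number of calls nearly linear in the rank, and the Held–Karp bound is computed to high accuracy from a number of edges nearly linear in the number of cities.

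**Keywords:** linear programming; column-dependent-rows; column-and-row generation; Benders decomposition; lifting; oracle complexity; polymatroids; log-concave measures.

---

**1. Introduction.** In a linear program with column-dependent-rows, or CDR-problem, a generated column brings new structural constraints with it (Muter et al., 2013). Muter et al. (2018) solve such problems by Benders decomposition. Since the linking constraints belong to the subproblem, its dual polyhedron changes during the algorithm, and the Benders cuts must be lifted to the new columns. They prove that their method terminates finitely. Their routing experiments suggest much more: a few hundred columns are generated out of as many as 100,000, and this count barely depends on how many are available. Frangioni and Gendron (2013) and Sadykov and Vanderbeck (2013) develop related frameworks. We ask how many columns such a method needs.

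For ordinary column generation, the answer is classical. With $m$ rows, the center of gravity method (Levin, 1965; Newman, 1965) and the volumetric method (Vaidya, 1996) need $\tilde O(m)$ pricing calls, where $\tilde O$ hides logarithms of the size, the data and the accuracy. Blikstad et al. (2022) use this fact to solve bipartite matching with nearly linear communication. The argument extends to CDR-problems in which each column's linking constraints can be absorbed into its pricing problem, leaving few shared rows.

It is much weaker when the rows couple the generated columns. Consider a subproblem that imposes a matroid of rank $r$. Basic solutions have at most $m+r$ positive entries, yet the dual has a coordinate for each column. Even for spanning trees, the formulation of Martin (1991) has order $r^2$ shared rows. Nesting the greedy algorithm in a cutting plane method, in the manner of Grötschel et al. (1988), takes $\tilde O(mr)$ calls. The method of Clarkson (1995) samples order $(m+r)^2$ columns at a time.

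In this paper, we prove a bound of $\tilde O(p^2(m+r))$ pricing calls, where $p$ is the number of blocks that a column may meet and the blocks satisfy the assumptions of Section 2 (Theorem 3.1). For fixed $p$, this is optimal up to logarithmic factors among methods that use only generated columns. To our knowledge, no nearly linear bound was known even for one general matroid with side constraints, or for two matroids without them.

The method dualizes only the master rows and the linking constraints of the incumbent columns. We show that, with these multipliers fixed, missing columns cannot gain much jointly unless they gain individually. We then keep a probability distribution over the multipliers and lift a Benders cut by a quantile rule. Any column violating this cut reduces a weighted volume in a space of fixed dimension. The main work is to prove that the cut is valid.

**2. Motivation.** Let $K$ be a finite set of columns and $J$ a set of $m\ge0$ master rows. After the subproblem variables are projected out, the problem reads

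$$
(\mathbf{MP})\qquad \text{maximize}\quad F(y)=c\cdot y-\lambda\sum_{j\in J}\big((Ay)_j-a_j\big)^+-z(y),\qquad y\in\mathbb R^K_+ .
$$

The penalty represents the constraints $Ay\le a$ with the artificial variables customary in column generation. It is exact when $\lambda$ exceeds their optimal multipliers. We denote column $k$ of $A$ by $A_k$, and assume $|c_k|,|A_{jk}|\le U$ and $0\le\lambda\le U$ for some $U\ge1$.

The value function of the Benders subproblem is a sum of any finite number of blocks,

$$
z(y)=\sum_i z_i(y_{K_i}),\qquad K_i\subseteq K,
$$

where the value $+\infty$ indicates infeasibility. Each block works with its own copy $x^i$ of the variables, so that generating column $k$ also generates the linking constraints $x^i_k=y_k$. Every column belongs to at least one and at most $p$ of the sets $K_i$.

**Assumption 2.1 (Free Disposal)** *Each $z_i$ is polyhedral and convex, with domain in $[0,U]^{K_i}$. Moreover, $z_i(0)=0$ and $z_i(y')\le z_i(y)$ whenever $0\le y'\le y$.*

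**Assumption 2.2 (Substitutes)** *Each conjugate $g_i(w)=\max_y\{w\cdot y-z_i(y)\}$ is submodular:*

$$
g_i(w\vee w')+g_i(w\wedge w')\le g_i(w)+g_i(w').
$$

**Assumption 2.3 (Rank)** *There is an integer $r\ge1$ such that every $y\in\operatorname{dom}z$ has a subspace $V_y\subseteq\mathbb R^{\operatorname{supp}y}$ of codimension at most $r$ with the following property: for each $v\in V_y$, the function $t\mapsto z(y+tv)$ is finite and affine near zero.*

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Assumption 2.2 is the usual substitutes condition on an indirect utility (Ausubel and Milgrom, 2002; Murota, 2003). Section 4 verifies the assumptions for polymatroids and minimum cost flows. They replace the assumptions of Muter et al. (2018), which we do not use.

The function $z$ is known to the algorithm, whereas $(c_k,A_k)$ is learned only through pricing. Write $\bar c_k(u)=c_k-u\cdot A_k$. A *pricing call* supplies $u\in\mathbb R^J$ and a valid Benders cut

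$$
z(y)\ge h\cdot y-\beta\qquad\text{for all }y. \tag{1}
$$

It returns an arbitrary column with $\bar c_k(u)>h_k$, together with its data, or reports that there is none.

The difficulty is to measure progress. A volume in the full dual space gains dimensions as fast as cuts are added. A volume in a fixed projection need not decrease at all, because the remaining dual variables may adjust to the new column at no cost. They may do so for every missing column separately, although they cannot do so for all of them together.

**3. Proposed Methodology.** After two preliminary facts, we introduce a partial Lagrangian, describe the algorithm and its lifting rule, and analyze its convergence.

**3.1 Notation and Previous Work.** Let $n=m+r$. We write $\mathrm{OPT}(T)$ for the optimal value of (**MP**) restricted to the columns in $T$, and $\mathrm{OPT}=\mathrm{OPT}(K)$. The norm $|\cdot|$ is Euclidean. Throughout,

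$$
d=2pn,\qquad H=3nU^2\sqrt d .
$$

**Lemma 3.1 (Sparsity)** *(i) Every extreme optimal solution of a restricted* (**MP**) *has at most $n$ positive entries. (ii) For each $t\in\mathbb R^K$, some maximizer of $t\cdot y-z(y)$ has at most $r$ positive entries. (iii) We have $\|y\|_1\le rU$ on $\operatorname{dom}z$.*

PROOF. If an optimal $y$ has more than $m+r$ positive entries, there is a nonzero $v\in V_y$ with $Av=0$. The objective is affine along $v$ near $y$, and hence constant, so $y$ is not extreme. The same argument without $A$ proves (ii). It also shows that the vertices of $\operatorname{dom}z$ have at most $r$ positive entries, which gives (iii). □

Define

$$
g_0(u)=\max_{\|s\|_\infty\le rU^2}\Big\{u\cdot s-\lambda\sum_{j\in J}(s_j-a_j)^+\Big\}.
$$

Then $g_0(u)\le a\cdot u$ on $[0,\lambda]^J$. By Lemma 3.1(iii), for all $u$ and $y$,

$$
F(y)\le g_0(u)+\bar c(u)\cdot y-z(y). \tag{2}
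$$

A pricing call that returns no column therefore certifies $\mathrm{OPT}\le g_0(u)+\beta$.

The next fact is a form of weight splitting (Frank, 1981).

**Lemma 3.2 (Price Splitting)** *Let $T=\bigcup_iT_i$. Let $\varphi_i$ be polyhedral, concave and nonincreasing on $\mathbb R_+^{T_i}$, finite at zero, with bounded domain. For $t\in\mathbb R^T$,*

$$
\max_{y\ge0}\Big\{t\cdot y+\sum_i\varphi_i(y_{T_i})\Big\}
=\min\Big\{\sum_i\max_{y\ge0}\{v^i\cdot y+\varphi_i(y)\}:\ v^i\in\mathbb R_+^{T_i},\ \sum_iv^i=t^+\Big\}.
$$

PROOF. Linear programming duality gives the identity with unrestricted $v^i$ and the constraint $\sum_iv^i\ge t$. Each inner maximum is nondecreasing in $v^i$ and depends only on its positive part. Take positive parts, and then lower entries until their sum is $t^+$. □

**3.2 Dualizing the Incumbent.** Fix an incumbent solution with support $I$, $|I|\le n$, and value $\mathrm{LB}=\mathrm{OPT}(I)$. Attach multipliers $u$ to the master rows and $w^i_l$ to the linking constraints of the columns $l\in I\cap K_i$. There are at most $m+pn\le d$ multipliers. We add dummy coordinates, so that $\omega=(u,w)\in\mathbb R^d$.

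For a nonnegative vector $y$ indexed by columns outside $I$, define

$$
f_i(y)=\max_{\xi\in\mathbb R^{I\cap K_i}}\{w^i\cdot\xi-z_i(\xi,y_{K_i\setminus I})\},
$$

$$
\kappa=g_0(u)+U\sum_{l\in I}\Big(\bar c_l(u)-\sum_iw^i_l\Big)^+-\mathrm{LB}.
$$

Both depend on $\omega$. For $T\subseteq K\setminus I$ and profits $\tau\in\mathbb R^T$, let

$$
\Lambda_T(\omega,\tau)=\kappa+\max_{y\in\mathbb R^T_+}\Big\{\tau\cdot y+\sum_if_i(y)\Big\},\qquad
L_T(\omega)=\Lambda_T(\omega,\bar c_T(u)). \tag{3}
$$

The value $\Lambda_T$ is nondecreasing in both $T$ and $\tau$. Entries of a profit vector outside $T$ are ignored.

**Lemma 3.3 (Partial Lagrangian)**

*(i) For every $y\ge0$ supported on $I\cup T$,*

$$
\mathrm{LB}+\Lambda_T(\omega,\tau)\ge g_0(u)+\bar c_I(u)\cdot y_I+\tau\cdot y_T-z(y). \tag{4}
$$

*In particular, $\Lambda_T\ge\Lambda_\emptyset\ge0$.*

*(ii) If each $\tau_k(\omega)$ is affine in $u$ with gradient in $[-U,U]^J$, and does not depend on $w$, then $\omega\mapsto\Lambda_T(\omega,\tau(\omega))$ is convex and $H$-Lipschitz.*

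*(iii) The minimum of $L_T$ is $\mathrm{OPT}(I\cup T)-\mathrm{LB}$. It is attained at a point with $|\omega^*|\le H/3$.*

PROOF. For (4), we may assume $y\in\operatorname{dom}z$. Choose $\xi=y_{I\cap K_i}$ in each block and use $0\le y_l\le U$. Applying (4) and (2) to the incumbent gives $\Lambda_\emptyset\ge0$.

The function in (ii) is a maximum of affine functions. By free disposal, a vector $y$ with finite value in (3) lies in $\operatorname{dom}z$, so $\|y\|_1\le rU$. The slope in a coordinate $u_j$ is thus at most $rU^2+nU^2+rU^2\le3nU^2$ in absolute value. The slope in $w^i_l$ is at most $U$ in absolute value.

For (iii), (4) and (2) give $L_T\ge\mathrm{OPT}(I\cup T)-\mathrm{LB}$. By duality, some $u\in[0,\lambda]^J$ satisfies

$$
\mathrm{OPT}(I\cup T)=a\cdot u+\max\{\bar c(u)\cdot y-z(y):\operatorname{supp}y\subseteq I\cup T\}.
$$

Apply Lemma 3.2 to this maximum, and let $w^i$ be the restriction to $I$ of the optimal $v^i$. At this point $\omega^*$, the positive parts in $\kappa$ vanish, and

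$$
\mathrm{LB}+L_T(\omega^*)\le a\cdot u+\sum_ig_i(v^i)=\mathrm{OPT}(I\cup T),
$$

where $v^i$ is extended by zeros. Every coordinate of $\omega^*$ lies between $0$ and $U+mU^2\le nU^2$. □

**Example 3.1** *Regard bipartite matching with unit profits as the intersection of two partition matroids. Take a path with $2t+1$ edges, whose $t$ even edges form the incumbent. No proper subset of the odd edges improves the restricted problem. Now split the profit of each incumbent edge into fixed nonnegative prices at its two ends. In (3), an odd edge gains the positive part of one minus the prices at its ends. These individual gains sum to at least $(t+1)-t=1$, so they account for the entire augmentation.*

**3.3 Simultaneous Column-and-Row Generation.** One parameter of the algorithm comes from the following lemma. For a symmetric distribution, a point and its reflection average to the barycenter. The lemma supplies a replacement for this pair in the absence of symmetry.

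**Lemma 3.4 (Balanced Samples)** *For integers $d\ge2$ and $N\ge1$, there is $Q=Q(d,N)=O(N\log^4(dN))$ with the following property. Let $\mu$ have a log-concave density supported in a ball of radius $H$ in $\mathbb R^d$, and let $\bar\omega$ be its barycenter. There are jointly distributed $X_1,\dots,X_Q$, each with law $\mu$, and fixed weights $\zeta_j\ge0$ summing to one, such that*

$$
\Pr\Big(\Big|\sum_j\zeta_jX_j-\bar\omega\Big|\le2^{-N}H\Big)\ge\frac34 .
$$

PROOF. See Appendix A. □

This is an approximate, weighted form of complete mixability (Wang and Wang, 2011). The proof uses the stochastic localization of Eldan (2013) and an estimate of Bizeul and Klartag (2025), whose Gaussian comparison argument suggested the construction. Hua et al. (2026) prove related results on sums of dependent Gaussian vectors.

The algorithm works in phases. A phase starts with an incumbent and a number $\Gamma$ satisfying $\mathrm{OPT}\le\mathrm{LB}+\Gamma$. It uses the parameters

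$$
\delta=\frac{\Gamma}{16pd},\qquad N=\Big\lceil\log_2\frac{H^2}{\delta}\Big\rceil,\qquad Q=Q(d,N),\qquad \eta=\frac1{4Q}.
$$

Let $S\subseteq K\setminus I$ be the set of columns generated so far in the phase. On the ball $\Omega=\{|\omega|\le H\}$, let $\mu_S$ be the probability measure with density proportional to $e^{-L_S/\delta}$. Denote its barycenter by $\bar\omega=(\bar u,\bar w)$. Progress is measured by

$$
Z_S=\frac1{\operatorname{vol}\Omega}\int_\Omega e^{-L_S(\omega)/\delta}\,d\omega\le1 .
$$

**Pricing Subproblem and Lifting.** For $k\in I\cup S$, set $h_k=\bar c_k(\bar u)$. For a missing column $k$, define

$$
\theta_k(\omega)=\sup\big\{t:\ \Lambda_{S\cup\{k\}}\big(\omega,(\bar c_S(u),t)\big)\le L_S(\omega)+\delta\big\}.
$$

This is the largest reduced profit at which $k$ gains at most $\delta$. By free disposal, $\theta_k\ge0$. Call a pair $(t,\alpha)\in\mathbb R\times[-U,U]^J$ *idle for $k$* if

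$$
\mu_S\{\omega:\ t-(u-\bar u)\cdot\alpha>\theta_k(\omega)\}\le\eta .
$$

The pair $(0,0)$ is always idle. The lifted coefficients and the constant of the cut are

$$
h_k=\sup\{t:\ (t,\alpha)\text{ is idle for }k\text{ for some }\alpha\},\qquad
\beta=\mathrm{LB}+\frac\Gamma2-g_0(\bar u). \tag{5}
$$

As in Muter et al. (2018), a missing column is priced by anticipating its linking constraints. The coefficient $h_k$ involves only the subproblem on $I\cup S\cup\{k\}$, and it does not use $(c_k,A_k)$.

The algorithm starts with the incumbent $y=0$ and $\Gamma=n^2U^3$. While $\Gamma>\varepsilon$, it runs the following phase.

1. Set $S=\emptyset$.
2. If $\mathrm{OPT}(I\cup S)>\mathrm{LB}+d\delta$, take an extreme optimal solution of this restricted problem as the new incumbent, multiply $\Gamma$ by $1-1/(16p)$, and end the phase.
3. Make a pricing call with $\bar u$ and the cut (5). If it returns a column, add that column to $S$ and go to Step 2. Otherwise, halve $\Gamma$ and end the phase.

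**3.4 Convergence Analysis.** We first bound the joint gain of missing columns by their individual gains. We then show that deleting columns at random preserves part of the gain, whatever the correlations. Together with two estimates on $\mu_S$, these facts prove that the lifted cut is valid.

The factor $p$ in the first lemma is analogous to the guarantee of the greedy algorithm for $p$ matroids (see Fisher et al., 1978). Here it multiplies only the excess over the incumbent value.

**Lemma 3.5 (Joint Gain)** *Fix $\omega$, disjoint sets $S,B\subseteq K\setminus I$, and $\tau\in\mathbb R^{S\cup B}$. Write $G(T)=\Lambda_T(\omega,\tau)$. Then*

$$
G(S\cup B)\le p\,G(S)+p\sum_{k\in B}\big(G(S\cup\{k\})-G(S)\big).
$$

PROOF. We may assume $B\ne\emptyset$ and, by free disposal, $\tau\ge0$. Denote the sum in the statement by $\Delta$. For $v$ indexed by $(S\cup B)\cap K_i$, put

$$
\gamma_i(v)=\max_{y\ge0}\{v\cdot y+f_i(y)\}=g_i(w^i,v,0). \tag{6}
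$$

This function is nondecreasing and submodular. Let $y^*$ attain $G(S)$, and extend it by zeros. The slack

$$
s_i(v)=\gamma_i(v)-v\cdot y^*-f_i(y^*)
$$

is nonnegative and submodular. It is therefore subadditive under both $\vee$ and $\wedge$.

For $k\in B$, Lemma 3.2 provides vectors $v^{i,k}\ge0$, zero outside $S\cup\{k\}$, such that

$$
\sum_iv^{i,k}_l=\tau_l\quad(l\in S\cup\{k\}),\qquad \kappa+\sum_i\gamma_i(v^{i,k})=G(S\cup\{k\}).
$$

Since $y^*$ is supported on $S$, we have $\sum_is_i(v^{i,k})=G(S\cup\{k\})-G(S)$. Set $W^i=\bigvee_{k\in B}v^{i,k}$ and $V^i=\bigwedge_{k\in B}v^{i,k}$. Subadditivity gives

$$
\sum_is_i(W^i)\le\Delta,\qquad\sum_is_i(V^i)\le\Delta .
$$

For $l\in S$, let $e_l=\tau_l-\sum_iV^i_l\ge0$. For each $k$, the nonnegative numbers $v^{i,k}_l-V^i_l$ sum over $i$ to $e_l$. Hence $W^i_l\le V^i_l+e_l$. At most $p$ blocks contain $l$, so

$$
\sum_iW^i_l\le\tau_l+(p-1)e_l .
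$$

Moreover, $\sum_iW^i\ge\tau$ on all of $S\cup B$. Weak duality yields

$$
G(S\cup B)\le\kappa+\sum_i\gamma_i(W^i)\le G(S)+(p-1)\,e\cdot y^*+\Delta .
$$

On the other hand,

$$
0\le G(\emptyset)=\kappa+\sum_i\gamma_i(0)\le\kappa+\sum_i\gamma_i(V^i)\le G(S)-e\cdot y^*+\Delta .
$$

Thus $e\cdot y^*\le G(S)+\Delta$, and the claim follows. □

The next lemma applies the chain inequality for submodular functions (Lovász, 1983).

**Lemma 3.6 (Random Deletion)** *Fix $\omega$ and $\tau$. If a random subset $R$ of $T\subseteq K\setminus I$ contains each element with probability at least $1/2$, then $\mathbb E\,\Lambda_R(\omega,\tau)\ge\frac12\Lambda_T(\omega,\tau)$.*

PROOF. Define $\gamma_i$ as in (6), on $T\cap K_i$. Then $f_i(y)=\inf_v\{\gamma_i(v)-v\cdot y\}$. Submodularity of $\gamma_i$ and the inequality

$$
v\cdot y+v'\cdot y'\le(v\vee v')\cdot(y\vee y')+(v\wedge v')\cdot(y\wedge y')
$$

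show that $f_i$ is submodular.

Let $y$ attain $\Lambda_T$. For $E\subseteq T$, let $y^E$ agree with $y$ on $E$ and vanish elsewhere. The set function

$$
\psi(E)=\kappa+\tau\cdot y^E+\sum_if_i(y^E)
$$

is finite and submodular. It satisfies $\psi(E)\le\Lambda_E$, $\psi(T)=\Lambda_T$ and $\psi(\emptyset)\ge0$.

Delete further elements of $R$ at random to obtain a set $R'$ containing each element with probability exactly $1/2$. Order $T$, and let $\psi_k$ be the increment of $\psi$ when $k$ is added to the set of all its predecessors. By submodularity, $\psi(R')\ge\psi(\emptyset)+\sum_{k\in R'}\psi_k$. Therefore

$$
\mathbb E\,\Lambda_R\ge\mathbb E\,\psi(R')\ge\tfrac12\big(\psi(\emptyset)+\psi(T)\big)\ge\tfrac12\Lambda_T. \qquad\square
$$

The following estimates are standard; compare Kalai and Vempala (2006).

**Lemma 3.7 (Volume and Mean)** *Whenever Step 3 is reached,*

$$
Z_S\ge e^{-d-1}(\delta/H^2)^d\qquad\text{and}\qquad\mathbb E_{\mu_S}L_S\le2d\delta .
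$$

PROOF. By Step 2 and Lemma 3.3(iii), $L_S(\omega^*)\le d\delta$ at a point with $|\omega^*|\le H/3$. Since $\delta\le n^2U^3\le H^2/9$, the ball of radius $\delta/H$ about $\omega^*$ lies in $\Omega$. On this ball $L_S\le(d+1)\delta$, which proves the first estimate.

For $0<s<1$, restrict the integral defining $Z_S$ to $(1-s)\Omega+s\omega^*$. A change of variables and convexity give

$$
(1-s)^d\,\mathbb E_{\mu_S}\exp\big(s(L_S-L_S(\omega^*))/\delta\big)\le1 .
$$

Apply Jensen's inequality and let $s\to0$. This gives $\mathbb E_{\mu_S}L_S\le L_S(\omega^*)+d\delta$. □

**Lemma 3.8 (Validity of Lifting)** *Whenever Step 3 is reached, the coefficients (5) satisfy (1).*

PROOF. Choose any idle pair $(t_k,\alpha_k)$ for each missing column. For $k\in I\cup S$, put $(t_k,\alpha_k)=(\bar c_k(\bar u),A_k)$. We show that

$$
\max_y\{t\cdot y-z(y)\}\le\beta. \tag{7}
$$

Taking suprema over the idle pairs then proves (1). It also shows that $h_k$ is finite unless $y_k=0$ throughout $\operatorname{dom}z$, and such columns can be discarded in advance.

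By Lemma 3.1(ii), the maximum in (7) is attained with support in $I\cup S\cup B$, for a set $B$ of at most $r$ missing columns. Define

$$
\tau_k(\omega)=t_k-(u-\bar u)\cdot\alpha_k,\qquad G_T(\omega)=\Lambda_T(\omega,\tau(\omega)).
$$

Each $G_T$ is convex and $H$-Lipschitz, and $G_S=L_S$.

Apply Lemma 3.4 to $\mu_S$. Let $\mathcal E$ be the event $|\sum_j\zeta_jX_j-\bar\omega|\le\delta/H$, so that $\Pr(\mathcal E)\ge3/4$. Consider the random set

$$
R=\{k\in B:\ \tau_k(X_j)\le\theta_k(X_j)\text{ for all }j=1,\dots,Q\}.
$$

Idleness and a union bound give $\Pr(k\notin R\mid\mathcal E)\le\frac43Q\eta=\frac13$ for each $k\in B$.

Every column of $R$ has individual gain at most $\delta$ at every $X_j$. Lemma 3.5 implies

$$
G_{S\cup R}(X_j)\le pL_S(X_j)+pr\delta\qquad(j=1,\dots,Q).
$$

The same set $R$ appears in all these inequalities. On $\mathcal E$, convexity and the Lipschitz bound therefore give

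$$
G_{S\cup R}(\bar\omega)\le\delta+pr\delta+p\sum_j\zeta_jL_S(X_j).
$$

Since $L_S\ge0$, Lemma 3.7 gives $\mathbb E[L_S(X_j)\mid\mathcal E]\le\frac83d\delta$. Apply Lemma 3.6 at the fixed point $\bar\omega$ to the subset $S\cup R$ of $S\cup B$, under the conditional law given $\mathcal E$. As $1\le r\le d/2$, we obtain

$$
G_{S\cup B}(\bar\omega)\le2\Big(\delta+pr\delta+\frac83pd\delta\Big)\le8pd\delta=\frac\Gamma2 .
$$

Finally, $\tau(\bar\omega)=t$, so (4) implies (7). □

We can now prove the main result.

**Theorem 3.1 (Correctness and Nearly Linear Convergence)** *Suppose that Assumptions 2.1–2.3 hold, that each column meets at most $p$ blocks, and that the data are bounded by $U$ as in Section 2. Let $0<\varepsilon\le1$, $n=m+r$ and $\ell=\log(4pnU/\varepsilon)$. Whichever violated columns are returned, the algorithm finds $y$ with $F(y)\ge\mathrm{OPT}-\varepsilon$ after*

$$
O\big(p^2n\,\ell^3\log^4(2pn\ell)\big)=O(p^2n\,\ell^7)
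$$

*pricing calls.*

PROOF. Initially, Lemma 3.1(iii) gives $\mathrm{OPT}-F(0)\le rU^2+mrU^3\le n^2U^3$. A phase ending in Step 2 raises $\mathrm{LB}$ by more than $d\delta=\Gamma/(16p)$. A phase ending in Step 3 proves $\mathrm{OPT}\le g_0(\bar u)+\beta=\mathrm{LB}+\Gamma/2$, by (2) and Lemma 3.8. Thus $\mathrm{OPT}\le\mathrm{LB}+\Gamma$ always holds, and there are $O(p\ell)$ phases. Lemma 3.1(i) maintains $|I|\le n$.

Suppose that a call returns $k$. Then $k\notin I\cup S$, and the pair $(\bar c_k(\bar u),A_k)$ is not idle. Hence $\bar c_k(u)>\theta_k(\omega)$ on a set of $\mu_S$-measure greater than $\eta$. On this set $L_{S\cup\{k\}}>L_S+\delta$, and elsewhere $L_{S\cup\{k\}}\ge L_S$. Consequently,

$$
Z_{S\cup\{k\}}\le\big(1-(1-e^{-1})\eta\big)Z_S\le e^{-\eta/2}Z_S .
$$

Comparison with Lemma 3.7 shows that, at every call,

$$
|S|\le8Q\big(d+1+d\log(H^2/\delta)\big).
$$

While $\Gamma>\varepsilon$, we have $\log(H^2/\delta)=O(\ell)$ and $Q=O(\ell\log^4(d\ell))$. Each phase thus makes $O(pn\ell^2\log^4(2pn\ell))$ calls. □

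The dependence on $n$ cannot be improved beyond logarithmic factors by a method that uses only generated columns. To see this, take $r$ columns of unit profit with the block $y\le\mathbf 1$. Alternatively, take $m$ such columns with the rank-one block $\sum_ky_k\le m$, master rows $y\le\mathbf 1$ and $\lambda=2$. In both cases, every solution with error below one uses all columns.

Pricing may also be restricted to ordinary dual solutions of the subproblem. By Lemma 3.2, there are $v^i\ge0$ with $\sum_iv^i\ge h$ and $\sum_ig_i(v^i)\le\beta$. The proof is unchanged if a call uses $\sum_iv^i$ in place of $h$.

The rule (5) involves exact integrals. These can be replaced by samples.

**Proposition 3.1** *Under the hypotheses of Theorem 3.1, let $0<\gamma<1$. In Step 3, draw $\lceil CQ(\ell+\log(|K|/\gamma))\rceil$ independent points from $\mu_S$, where $C$ is a sufficiently large universal constant. Ask for any missing column with $L_{S\cup\{k\}}>L_S+\delta$ at more than an $\eta/2$ fraction of these points. Then the conclusions of Theorem 3.1 hold with probability at least $1-\gamma$.*

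PROOF. Let $q_k=\mu_S\{L_{S\cup\{k\}}>L_S+\delta\}$. Apply Chernoff's inequality and a union bound over the columns and the first $O(p^2n\ell^7)$ calls. With probability at least $1-\gamma$, every column with $q_k>\eta$ qualifies, and none with $q_k<\eta/4$ does. A returned column then multiplies $Z_S$ by at most $e^{-\eta/8}$. If none qualifies, all pairs $(\bar c_k(\bar u),A_k)$ of missing columns are idle, and (7) gives the same upper bound as before. □

Each test in Proposition 3.1 solves linear programs on the columns $I\cup S\cup\{k\}$ only. Approximate samples can be obtained from evaluations of $L_S$ by the methods of Lovász and Vempala (2006). The cost of searching $K$ for a qualifying column depends on the application.

**4. Applications.** We first identify two families of blocks. Ranks are subadditive, because the subspaces in Assumption 2.3 can be intersected. Blocks from these families may therefore be combined freely.

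**Proposition 4.1** *The following blocks satisfy Assumptions 2.1–2.3.*

*(i) The constraints $y\ge0$ and $y(X)\le\rho(X)$ for all $X\subseteq K_i$, where $\rho$ is integer-valued, nondecreasing and submodular, with $\rho(\emptyset)=0$ and $\rho(\{k\})\le U$. The rank is at most $\rho(K_i)$.*

*(ii) The minimum cost of sending the supplies $y_k\ge0$ to a sink through a capacitated network with $\nu$ other nodes. Each column enters these nodes through its own uncapacitated arcs, all costs are nonnegative, and the capacity into the sink is at most $U$. The rank is at most $\nu$.*

PROOF. See Appendix B. □

**4.1 Time-Constrained Routing.** In the routing problem of Muter et al. (2018), the master problem packs tours over sites, and the subproblem assigns tours to days. This is one block of type (ii). For this particular block, a nearly linear bound also follows from ordinary cutting planes in the site and day multipliers. Theorem 3.1 shows that it survives when the day assignment is replaced by any fixed number of matroid constraints on the tours. The penalized relaxation then needs a number of tours nearly linear in the number of sites plus the sum of the ranks.

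**4.2 Matroid Intersection.** Here the subproblem has two blocks, and every generated element brings two linking constraints.

**Corollary 4.1** *Consider two known matroids of rank at most $\rho$ on $K$, with weights in $\{0,\dots,W\}$, where $\rho,W\ge1$. A maximum weight common independent set can be found with $O(\rho\log^7(2\rho W))$ pricing calls.*

*In particular, suppose that two parties know the matroids and privately hold disjoint sets of weighted elements. They can solve the problem on the union deterministically with $O(\rho\log^7(2\rho W)\log(2|K|W))$ bits of communication.*

PROOF. Apply Theorem 3.1 with $m=0$, $p=2$, $r=2\rho$, $U=W$ and $\varepsilon=1/2$. The matroid intersection polytope is integral (Edmonds, 1970), so the final incumbent is integral and optimal.

For the protocol, give weight zero to elements held by neither party. They never price out, because $h_k\ge0$ for missing columns. Both parties simulate the algorithm. At each call, they announce a violated element and its weight, or report that they have none. □

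This extends the nearly linear bound of Blikstad et al. (2022) from bipartite matching to arbitrary pairs of matroids, with more logarithmic factors. The recent one-way protocols of Dudeja and Grilnberger (2026) and streaming algorithms of Huang and Kobayashi (2026) use far less interaction, but give approximate solutions.

**4.3 The Held–Karp Bound.** The subtour relaxation of the traveling salesman problem has quadratically many columns and exponentially many rows.

**Corollary 4.2** *Consider a complete graph with $\nu\ge4$ nodes and edge costs in $[0,W]$, where $W\ge1$. For $0<\varepsilon\le1$, the Held–Karp bound can be computed within $\varepsilon$ by $O(\nu\log^7(\nu W/\varepsilon))$ pricing calls, each returning at most one violated edge.*

PROOF. The bound is the minimum cost of a point in the convex hull of 1-trees with all degrees equal to two (Held and Karp, 1970). The 1-trees are the bases of a matroid of rank $\nu$. Use its independence polytope as the only block and the degree equations as $2\nu$ master inequalities. Let the profits be the negative costs, and set $\lambda=U=(\nu+1)W$. It remains to show that the penalty is exact.

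Let $y$ lie in the independence polytope and have total degree violation $v$. If $v=0$, it is feasible for the relaxation. Otherwise, add mass at most $v/2$ to reach a point $y'$ of the base polytope. Its degree error $e$ vanishes at node 1, sums to zero, and satisfies $\|e\|_1\le2v$.

For distinct nodes $a,b\ne1$, take a cycle through all nodes except $b$ and add the edge $ab$. This is a 1-tree with degree error $\mathbf 1_a-\mathbf 1_b$. Some convex combination $y''$ of these 1-trees has error $-e/v$. The point $(y'+vy'')/(1+v)$ is then feasible, and its cost exceeds that of $y$ by at most $Wv/2+\nu Wv\le\lambda v$. Hence $-\mathrm{OPT}$ is the Held–Karp bound, and Theorem 3.1 applies. □

**5. Conclusions.** For subproblems with free disposal and substitutable columns, each meeting a bounded number of blocks, the number of pricing calls is governed by the bound $m+r$ on the size of a basic solution. The growth of the dual polyhedron, identified by Muter et al. (2018) as the obstacle to Benders decomposition for CDR-problems, costs only logarithmic factors under a suitable lifting rule.

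The theorem concerns this new rule and gives no bound for their original algorithm. It also says nothing useful about quadratic set covering, where a column interacts with all others. We have not tested the method computationally. Two questions remain open here: whether the dependence on $p$ can be removed, and whether a single logarithmic factor suffices.

**Appendix A.** We prove Lemma 3.4, using the following facts from Bizeul and Klartag (2025, Section 2).

Let $\mu$ be isotropic, log-concave and compactly supported in $\mathbb R^D$, $D\ge2$. Let $b_t(\vartheta)$ and $\Sigma_t(\vartheta)$ be the mean and covariance of the measure proportional to $e^{\vartheta\cdot x-t|x|^2/2}\mu(dx)$. Both are bounded and Lipschitz in $\vartheta$, uniformly in $t$. For a Brownian motion $B$, let $\vartheta_t$ be the unique solution of

$$
d\vartheta_t=b_t(\vartheta_t)\,dt+dB_t,\qquad\vartheta_0=0, \tag{8}
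$$

and write $\Sigma_t=\Sigma_t(\vartheta_t)$. Then:

- **(a)** The vector $\int_0^\infty\Sigma_t\,dB_t$ has law $\mu$, and $\Sigma_t\preceq\mathrm{Id}/t$.
- **(b)** For universal constants $c,C>0$ and $t_0=c/\log^2D\le1$, with probability at least $1-CD^{-c}$ we have $\frac12\mathrm{Id}\preceq\Sigma_t\preceq2\,\mathrm{Id}$ for all $t\le t_0$.

Statement (a) is their Corollary 2.2 and equation (27). Statement (b) follows from their Proposition 2.3 and equation (33), together with the $O(\sqrt{\log D})$ bound on the Kannan–Lovász–Simonovits constant (Klartag, 2023).

PROOF. Put the given measure in isotropic position. Take its product with an isotropic cube to raise the dimension to $D=(dN)^{C_1}$, for a universal integer $C_1$, and again call the result $\mu$. Set

$$
\sigma=\sqrt{t_0}/4,\qquad q=\lceil320/t_0^2\rceil,\qquad Q=qN.
$$

Then $Q=O(N\log^4(dN))$. For $C_1$ large enough, $QCD^{-c}\le1/8$.

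Call a random vector *$s$-tame* if it equals $\int_0^\infty M_t\,dW_t$, where $W$ is a Brownian motion of any finite dimension in some filtration, $M$ is progressively measurable, and $\|M_t\|_{\rm op}\le\phi(t)$ for a positive deterministic function with $\int_0^\infty\phi^2\le s^2$. Such a vector has mean zero and covariance at most $s^2\mathrm{Id}$.

*One stage.* Let $Y$ be $\sigma$-tame. After a deterministic time change with clock proportional to $\int_0^t\phi^2$, we can write

$$
Y=\int_0^{t_0}M_t\,dW_t,\qquad\|M_t\|_{\rm op}\le\sigma/\sqrt{t_0}=1/4 .
$$

Put $M_t=0$ for $t>t_0$. Enlarge the probability space by Brownian motions $W^1,\dots,W^q$ in $\mathbb R^D$, independent of each other and of everything constructed so far. For each $j$, solve (8) with the driving noise

$$
dB^j_t=P^j_t\,dW_t+\big(\mathrm{Id}-P^j_t(P^j_t)^{\mathsf T}\big)^{1/2}dW^j_t,\qquad P^j_t=(\widehat\Sigma^j_t)^{-1}M_t .
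$$

Here $\widehat\Sigma^j_t$ is obtained from $\Sigma^j_t=\Sigma_t(\vartheta^j_t)$ by raising all eigenvalues below $1/2$ to $1/2$. Thus $\|P^j_t\|_{\rm op}\le1/2$. The coefficients are bounded and Lipschitz in $\vartheta^j$, so the equation has a solution. By Lévy's characterization, $B^j$ is a Brownian motion. Hence $X^j=\int_0^\infty\Sigma^j_t\,dB^j_t$ has law $\mu$, and (b) applies to each $j$.

Let $\chi(t)=2$ for $t\le t_0$ and $\chi(t)=1/t$ afterwards. Define

$$
Y'=\frac1q\sum_{j=1}^q\int_0^\infty\mathbf 1\{\|\Sigma^j_t\|_{\rm op}\le\chi(t)\}\,\Sigma^j_t\big(\mathrm{Id}-P^j_t(P^j_t)^{\mathsf T}\big)^{1/2}dW^j_t .
$$

As an integral against $(W^1,\dots,W^q)$, this has an integrand of operator norm at most $\chi(t)/\sqrt q$. Since

$$
\frac1q\int_0^\infty\chi^2=\frac{4t_0+1/t_0}{q}\le\frac{\sigma^2}4,
$$

the vector $Y'$ is $(\sigma/2)$-tame. Suppose that the event in (b) holds for every $j$. Then all indicators equal one, and $\Sigma^j_tP^j_t=M_t$ for all $t$. Almost surely on this event,

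$$
\frac1q\sum_{j=1}^qX^j=Y+Y'. \tag{9}
$$

*Iteration.* Start with $Y_0=0$. At stage $s=1,\dots,N$, apply the construction to $Y_{s-1}$ and put $Y_s=-2Y'$, which is again $\sigma$-tame. Let $\bar X_s$ be the average of the $q$ vectors produced at that stage. With probability at least $7/8$, (9) holds at every stage. In that case, $\bar X_s=Y_{s-1}-Y_s/2$ for all $s$, and the following sum telescopes:

$$
\sum_{s=1}^N2^{-s}\bar X_s=-2^{-N-1}Y_N .
$$

Divide by $\sum_s2^{-s}\ge1/2$ to obtain a convex combination of the $Q$ vectors with fixed weights.

Let $\Pi$ be the linear map that drops the added coordinates and undoes the isotropic normalization. The trace of the original covariance matrix is at most $H^2$, so $\mathbb E|\Pi Y_N|^2\le\sigma^2H^2\le H^2/16$. Thus $|\Pi Y_N|\le H$ with probability at least $15/16$. In the original coordinates, the convex combination is within $2^{-N}H$ of the barycenter with probability at least $1-\frac18-\frac1{16}>\frac34$. □

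**Appendix B.** We prove Proposition 4.1.

PROOF. (i) Assumption 2.1 is immediate. The greedy algorithm (Edmonds, 1970) gives

$$
g_i(w)=\int_0^\infty\rho(\{k:w_k>t\})\,dt,
$$

which is submodular in $w$.

At a feasible $y$, the tight subsets of $\operatorname{supp}y$ are closed under union and intersection. By uncrossing, their incidence vectors are spanned by those of a maximal chain. Along this chain, the integers $\rho(X)=y(X)$ strictly increase, so it has at most $\rho(K_i)$ nonempty members. Take $V_y$ to be the orthogonal complement of their incidence vectors in $\mathbb R^{\operatorname{supp}y}$. Constraints on sets outside the support need no attention, because $\rho$ is nondecreasing.

(ii) Free disposal follows from path decomposition and the nonnegativity of the costs. Denote arc costs by $d_{ab}$ and capacities by $C_{ab}$. By duality,

$$
g_i(w)=\min_\pi\Big\{\sum_{ab}C_{ab}(\pi_a-\pi_b-d_{ab})^+:\ \pi_{\rm sink}=0,\ \ \pi_b\ge w_k-d_{kb}\text{ for every entry arc }kb\Big\}.
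$$

The objective is submodular, and the feasible pairs $(w,\pi)$ form a lattice. Partial minimization therefore gives a submodular function (Topkis, 1978).

For the rank, take an optimal flow for $y$. For each $k\in\operatorname{supp}y$, choose one entry arc with positive flow. Let $V_y$ consist of the changes in supply that, when routed over the chosen arcs, leave the total inflow at every node unchanged. This imposes at most $\nu$ equations. For $v\in V_y$ and small $|t|$, the perturbed flow is feasible and its cost is affine in $t$. The convex function $z_i(y+tv)$ lies below this affine function and agrees with it at zero, so the two coincide near zero. □
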